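# When to Replan: Exact Disturbance Gains in Online Robust Control with Limited Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the times at which a receding horizon controller (RHC) replans affect its worst-case disturbance gain. The setting is that of Muthirayan, Kalathil and Khargonekar: a linear system, zero initial cost, a preview of $N$ steps, and general time-varying costs whose cost-to-go is bounded through a variability parameter $\beta\in(0,1)$ and a gain $\bar\gamma^2$. Over this class we compute the exact worst-case gain of every fixed replanning timetable. If consecutive plans overlap in $M$ steps and $q=1-\beta$, the gain in units of $\bar\gamma^2$ is $1+q/(1-q^M-q^{N-M})$ when the denominator is positive, and infinite otherwise. Half overlap is the best timetable and the standard RHC is the worst. Their gains tend to $2-\beta$ and $1/\beta$ as $N$ grows. For $N>1/\beta$, a truncated geometric random overlap gives expected gain $(N-1)/(N-1/\beta)$ on instances fixed in advance, and no policy does better. For convex instances the optimal value is the same, and a deterministic policy attains it.

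## I. Introduction

A predictive controller must decide how far to look ahead and how often to replace its plan. The usual choice is to replan at every step, since every step brings new information.

Muthirayan, Kalathil and Khargonekar [1] proposed another choice for linear systems with previewed costs and disturbances. Their controller executes half of each $N$-step plan before computing the next. They proved a disturbance gain of at most $(2/\beta+O(1/N))\bar\gamma^2$ for $N>4/\beta^3$. In their simulations it did at least as well as the standard RHC. They offer half overlap as a reasonable choice in view of their upper bound. An upper bound, however, cannot rank two controllers.

This suggests two questions. *What gain does a given replanning timetable actually guarantee? Can the choice of replanning times alone make an RHC optimal among all policies?*

### A. Main Contribution

We answer both questions exactly, for every $N\ge2$ and $\beta\in(0,1)$. Gains are worst-case over the class of [1], with zero initial cost, in units of $\bar\gamma^2$.

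1. We give a formula for the gain of every timetable fixed in advance, periodic or not. Half overlap is optimal among them, and replanning at every step is worst. No timetable goes below $2-\beta$, however long the preview.
2. For $N>1/\beta$, an RHC with a suitable random overlap has expected gain $(N-1)/(N-1/\beta)$, provided the instance does not depend on its random draws. This is the minimax value over all policies. For $N\le1/\beta$ no policy has finite gain.
3. On convex instances, a deterministic weighted average of past plans attains the same value.

Each lower bound is proved both for scalar systems with non-convex costs and for higher-dimensional systems with convex piecewise linear costs. The upper bounds cover quadratic costs, but we do not claim tightness for that subclass.

### B. Comparison to Relevant Literature

The sharpest bound in [1] for half overlap requires $N>2/\beta^2$ and tends to $(2-\beta)/\beta$. The true limit is $2-\beta$, and the optimal policy has limit $1$.

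The closest analysis of replanning intervals is by Grüne [3] and Grüne, Pannek, Seehafer and Worthmann [4], for systems without disturbances. With a constant cost-to-go bound $1/\beta$, their suboptimality index is
$$1-\frac{q^N}{(1-q^M)(1-q^{N-M})}.$$
Thus the condition $q^M+q^{N-M}<1$, the symmetry in $M$, and the advantage of half overlap for stabilization are due to them. We also borrow their two families of inequalities, and Grüne's idea of proving tightness with finite-state examples. Their index tends to $1$ for the standard RHC. We show that with disturbances a loss persists at every horizon, we compute it, and we give a replanning rule that is optimal among all policies.

### C. Notations

For integers, $[t,r]$ denotes $\{t,\dots,r\}$. We write $\mathbf 1\{\cdot\}$ for an indicator and $(a)_+=\max(a,0)$. Throughout,
$$q=1-\beta,\qquad L=1/\beta,\qquad K=L-1.$$

## II. Problem Preliminaries

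The system and the total cost are
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad J=\sum_{t=1}^Tc_t(x_t,u_t).$$
The disturbances lie in a set $\mathcal W$ containing $0$. A policy knows $A,B,\mathcal W,T$ and $\beta$. At time $t$ it also knows the states so far, and the costs and disturbances up to time $t+N-1$.

For $1\le t\le r\le T$, let $V_{t,r}(x,w)$ be the minimum of $\sum_{k=t}^rc_k(x_k,u_k)$ over inputs, with $x_t=x$. A minimizer is a *plan on $[t,r]$ from $x$*. Windows that extend past $T$ are cut at $T$. We assume that the minima defining plans are attained. Ties may be broken in any way.

**Assumption 1.** The costs are continuous. There are a continuous $\sigma\ge0$ and positive constants $\underline\alpha,\bar\alpha,\bar\gamma$ with $\underline\alpha/\bar\alpha=\beta$ such that $c_t(x,u)\ge\underline\alpha\sigma(x)$ and
$$V_{t,r}(x,w)\le\bar\alpha\sigma(x)+\bar\gamma^2\sum_{k=t}^{r-1}\|w_k\|^2\tag{1}$$
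for all $x$, all disturbances in $\mathcal W$, and all windows with $r-t\le N-1$.

This is Assumption 2 of [1]. It is stated there for windows of length $N$, and (1) follows by setting the disturbances from time $r$ onward to zero.

An *instance* consists of a system, a horizon, costs satisfying Assumption 1, a disturbance sequence, and an initial state with $\sigma(x_1)=0$. It is *convex* if $\sigma$ and all $c_t$ are convex. The *relative gain* $G(\pi)$ of a policy is the least $G\in[0,\infty]$ such that
$$\mathbb E\,J(\pi)\le G\,\bar\gamma^2\sum_{t=1}^T\|w_t\|^2$$
on every instance. The expectation is over the policy's own randomness, and the instance is fixed beforehand.

Rescaling the costs and $\sigma$, we take $\underline\alpha=\bar\gamma=1$ and $\bar\alpha=L$ in all proofs. Put $e_k=\|w_{k-1}\|^2$ for $k\in[2,T]$ and $e_k=0$ otherwise. Write
$$E(t,r]=\sum_{t<k\le r}e_k,\qquad E=\sum_ke_k .$$
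Then (1) reads $V_{t,r}\le L\sigma(x)+E(t,r]$.

## III. Related Works

*Online optimization with predictions.* For problems with switching costs, Lin, Liu, Wierman and Andrew [5] showed that the RHC need not improve with the preview. They obtained competitive ratio $1+O(1/N)$ by averaging staggered plans. Chen et al. [6] interpolated between these two policies. Lin, Goel and Wierman [7] handled non-convex costs by randomizing the planning times, under a growth condition and an approximate triangle inequality. We take the ideas of averaging and randomizing from these works. The particular law of the overlap, and its exact optimality, are new to our knowledge.

*Structured costs.* For quadratic or strongly convex smooth costs, the regret of predictive control decays exponentially in the preview [8], [9]. For time-invariant quadratic problems, the $\mathcal H_\infty$ preview gain converges to the noncausal gain [10]. Exact worst cases over classes of finite-horizon LQR problems are computed in [11]. These results use structure that Assumption 1 does not provide.

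*Plan reuse.* The regret caused by keeping an old plan under model mismatch is bounded in [12]. In our setting the model is exact, and keeping a plan can improve the guarantee.

## IV. Replanning in Online Robust Control: Algorithms and Main Results

A *timetable* is a sequence $1=t_1<t_2<\cdots$, independent of the instance, with gaps $m_i=t_{i+1}-t_i\in[1,N-1]$. Its *overlaps* are $M_i=N-m_i$. At time $t_i$ the associated RHC computes a plan on $[t_i,t_i+N-1]$ from the current state, and follows it through time $t_{i+1}-1$. The standard RHC has $M_i=N-1$. The controller of [1] has $M_i=N/2$.

**Theorem 1.** *Under Assumption 1, the RHC with constant overlap $M\in[1,N-1]$ has relative gain*
$$G_M=1+\frac{q}{1-q^M-q^{N-M}}$$
*if $q^M+q^{N-M}<1$, and $G_M=\infty$ otherwise. The relative gain of every timetable lies between $G_{\lfloor N/2\rfloor}$ and $G_{N-1}$. These statements also hold when only scalar instances, or only convex instances, are allowed.*

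**Remark 1.** As $N\to\infty$, $G_{N-1}\to1/\beta$ and $G_{\lfloor N/2\rfloor}\to2-\beta$. This loss is not caused by missing information. On our worst-case instances, a controller that sees only the current cost and disturbance can keep the ratio below $1$.

A fixed timetable lets the adversary place a disturbance at the very end of a plan. We therefore randomize the overlap. Let $n=N-1$ and suppose $n>K$, that is, $N>1/\beta$. Let $\theta\in(0,1)$ solve
$$\theta+\theta^2+\dots+\theta^n=K,$$
and define
$$p_m=\frac{\theta^{\,n+1-m}}{K}\quad(m\in[1,n]),\qquad P_k=\sum_{m>k}p_m,\qquad \bar m=\sum_{k=0}^{n-1}P_k .$$
A gap with law $p$ has mean $\bar m$, and it gives overlap $M$ with probability $\theta^M/K$. In both algorithms below, *plan $t$* is a plan on $[\max(t,1),\,t+n]$.

**Algorithm 1: Random overlap ($\pi_{\rm ro}$).**

1. Draw $h\in[0,n-1]$ with probability $P_h/\bar m$, and set $t_1=1-h$.
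2. Draw $t_2-t_1$ from $p$ conditioned to exceed $h$. Draw all later gaps independently from $p$.
3. At time $\max(t_i,1)$, compute plan $t_i$ from the current state. Follow it through time $t_{i+1}-1$.

**Algorithm 2: Averaged overlap ($\pi_{\rm ao}$).** Let $(x^j_t,u^j_t)$ be the state and input of plan $j$ at time $t$.

1. At time $1$, compute plans $2-n,\dots,1$ from $x_1$.
2. At each time $t\ge2$, compute plan $t$ from the virtual state $\xi_t=\sum_{m=1}^np_mx^{t-m}_t$.
3. At every time $t$, apply $u_t=\bar m^{-1}\sum_{k=0}^{n-1}P_ku^{t-k}_t$.

After the first step, each algorithm solves at most one planning problem per step.

**Theorem 2.** *(a) Under Assumption 1, the least relative gain over all randomized policies with preview $N$ is*
$$G^*=\frac{N-1}{N-1/\beta}$$
*if $N>1/\beta$, and it is infinite otherwise. When finite, it is attained by $\pi_{\rm ro}$. The value is unchanged if only scalar instances, or only convex instances, are allowed. On convex instances the deterministic policy $\pi_{\rm ao}$ attains it.*

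*(b) Suppose that (1) is required on windows of every length, and that the policy is given the function $\underline\alpha\sigma$. Then the statements in (a) hold with value $N/(N+1-1/\beta)$ and threshold $N+1>1/\beta$. Here the algorithms use $n=N$, and the unseen last cost $c_{t+N}$ of plan $t$ is replaced by $\underline\alpha\sigma$.*

**Remark 2.** Assumption 1 constrains only windows of length $N$, so in (a) even an oracle need not achieve $\bar\gamma^2$ over long horizons. In (b) an oracle does achieve it, and the excess over $1$ is due entirely to the limited preview.

## V. Detailed Analysis

Theorem 1 follows from a formula for arbitrary timetables.

**Theorem 3.** *Under Assumption 1, the RHC with timetable $(t_i)$ has relative gain $1+q\sup_jZ_j$, where*
$$Z_j=\sum_{i\ge j}\frac{q^{\,t_i-t_j}}{\prod_{l=j}^i(1-q^{M_l})}\in(1,\infty].$$
*The same holds over scalar instances, and over convex instances.*

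The upper bound is proved in Appendix A, and the lower bound in Appendices B and C.

### A. Proof of Theorem 1

For constant overlap, $Z_j$ is a geometric series with first term $1/(1-q^M)$ and ratio $q^{N-M}/(1-q^M)$. This gives $G_M$.

For a general timetable,
$$(1-q^{M_j})Z_j=1+q^{m_j}Z_{j+1}.\tag{2}$$
By convexity and symmetry, $q^{M_j}+q^{m_j}$ lies between $\rho_-=q^{\lfloor N/2\rfloor}+q^{\lceil N/2\rceil}$ and $\rho_+=q+q^{N-1}$.

By (2), $z=\inf_jZ_j$ satisfies $z\ge1+\rho_-z$. Hence either $z=\infty$, or $\rho_-<1$ and $z\ge1/(1-\rho_-)$. This gives the lower bound $G_{\lfloor N/2\rfloor}$.

If $\rho_+<1$, then $z'=1/(1-\rho_+)$ satisfies $(1+q^{m_j}z')/(1-q^{M_j})\le z'$ for every $j$. By backward induction, every partial sum of $Z_j$ is at most $z'$. This gives the upper bound $G_{N-1}$. ∎

### B. Proof of the Upper Bounds in Theorem 2

We treat $n=N-1$ and $n=N$ together, and show that $\mathbb EJ\le nE/(n-K)$. The lower bounds are in Appendix D.

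For $t\in[2-n,T]$ and $k\in[0,n]$, let $a^t_k$ be the stage cost of plan $t$ at time $t+k$. Set it to $0$ if $t+k\notin[1,T]$. Let $s_t$ be the value of $\sigma$ at the initial state of plan $t$, so that $s_t=0$ for $t\le1$. For $\pi_{\rm ro}$, both symbols denote conditional expectations given that $t$ is one of the $t_i$. Assumption 1 gives
$$s_t\le a^t_0,\qquad \sum_{k=0}^na^t_k\le Ls_t+E(t,t+n].\tag{3}$$
In case (b) this uses (1) with $r-t=N$. Replacing the last cost by $\sigma$ can only lower the optimal value.

We claim that both policies satisfy
$$\bar m\,\mathbb EJ\le\sum_t\sum_{k=0}^nP_ka^t_k,\qquad s_t\le\sum_{m=1}^np_ma^{t-m}_m\quad(2\le t\le T).\tag{4}$$
Note that $P_n=0$, so stage $n$ of a plan is never executed.

*Random overlap.* Whenever $t+m\ge2$, the probability that $t$ and $t+m$ are consecutive terms of $(t_i)$ is $p_m/\bar m$. For $t\le1$ this holds by construction. For $t\ge2$ it follows by induction, since $t$ then occurs with probability $\sum_mp_m/\bar m=1/\bar m$.

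Given that $t$ occurs, plan $t$ is independent of the next gap. It is executed at a time $t+k\ge1$ with probability $P_k/\bar m$, which gives the first inequality. Given that $t\ge2$ occurs, the previous gap has law $p$. Since $\sigma$ is at most the stage cost, the second inequality follows.

*Averaged overlap.* Linearity and the identity $P_{m-1}=p_m+P_m$ give, by induction,
$$x_t=\bar m^{-1}\sum_{k=0}^{n-1}P_kx^{t-k}_t .$$
The first inequality now follows from convexity of $c_t$. The second follows from convexity of $\sigma$ and the definition of $\xi_t$.

*Summation.* Put $a_k=\sum_ta^t_k$ and $S=\sum_ts_t$. Each $e_k$ appears in $n$ of the sums $E(t,t+n]$. Hence (3) and (4) give
$$S\le a_0,\qquad S\le\sum_{k=1}^np_ka_k,\qquad\sum_{k=0}^na_k\le LS+nE.$$
Let $C=1/(1-\theta^n)>1$. The equation for $\theta$ gives $1+CK=1/(1-\theta)$. It also gives $P_k=C(1-\theta^{n-k})$ and $(1+CK)p_k=C\theta^{n-k}$. Therefore
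$$P_k+(1+CK)p_k=C\qquad(k\in[1,n]).\tag{5}$$
Summing (5) over $k$, and using $P_0=1$ and $P_n=0$, gives $\bar m=C(n-K)$. Finally,
$$\begin{aligned}\bar m\,\mathbb EJ&\le C\sum_{k=0}^na_k-(C-1)a_0-(1+CK)\sum_{k=1}^np_ka_k\\&\le C(LS+nE)-(C-1)S-(1+CK)S\\&=CnE .\end{aligned}$$
Dividing by $\bar m$ proves the bound. ∎

Identity (5) explains the law $p$. Stage $k$ of a plan is either executed or used as the start of the next plan. The law makes the combined weight of these two uses the same at every stage.

## VI. Numerical Comparison

The table evaluates the formulas; it involves no simulation. The third column is Theorem 2 of [1] with $M=N/2$. A dash means that its hypothesis fails.

| $\beta$ | $N$ | Bound in [1] | Standard RHC | Half overlap | Minimax $G^*$ |
|---|---|---|---|---|---|
| 0.5 | 6 | – | 2.07 | 1.67 | 1.25 |
| 0.5 | 40 | 4.40 | 2.00 | 1.50 | 1.03 |
| 0.1 | 12 | – | ∞ | ∞ | 5.50 |
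| 0.1 | 20 | – | ∞ | 3.97 | 1.90 |
| 0.1 | 400 | 40.95 | 10.00 | 1.90 | 1.02 |

## VII. Conclusion

Over the class of [1], the worst-case gain of an RHC depends on its replanning times in a way that a longer preview does not remove. Half overlap is the best fixed timetable. A truncated geometric overlap is optimal among all policies on instances fixed in advance, and averaging removes the randomness on convex instances. We have not determined the exact minimax value for deterministic policies on non-convex instances. Our results place it between $G^*$ and $G_{\lfloor N/2\rfloor}$.

## References

[1] D. Muthirayan, D. Kalathil, P. P. Khargonekar, "Online robust control of linear dynamical systems with limited prediction," arXiv:2111.15063.

[2] G. Grimm, M. J. Messina, S. E. Tuna, A. R. Teel, "Model predictive control: for want of a local control Lyapunov function, all is not lost," *IEEE Trans. Automat. Control* 50, 2005.

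[3] L. Grüne, "Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems," *SIAM J. Control Optim.* 48, 2009.

[4] L. Grüne, J. Pannek, M. Seehafer, K. Worthmann, "Analysis of unconstrained nonlinear MPC schemes with time varying control horizon," *SIAM J. Control Optim.* 48, 2010. See also arXiv:1203.6783.

[5] M. Lin, Z. Liu, A. Wierman, L. L. H. Andrew, "Online algorithms for geographical load balancing," *Int. Green Computing Conf.*, 2012.

[6] N. Chen, J. Comden, Z. Liu, A. Gandhi, A. Wierman, "Using predictions in online optimization: looking forward with an eye on the past," *ACM SIGMETRICS*, 2016.

[7] Y. Lin, G. Goel, A. Wierman, "Online optimization with predictions and non-convex losses," arXiv:1911.03827.

[8] C. Yu, G. Shi, S.-J. Chung, Y. Yue, A. Wierman, "The power of predictions in online control," *NeurIPS*, 2020.

[9] Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu, A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," *NeurIPS*, 2021.

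[10] J. Liu, P. Seiler, "Regret of $H_\infty$ preview controllers," arXiv:2602.01420.

[11] A. Couthures, G. Bianchin, J. M. Hendrickx, "Performance estimation reveals worst-case limitations of finite-horizon LQR," arXiv:2612.24277.

[12] Y. Cheng et al., "AdaReP: adaptive re-planning under model mismatch for neural world-model predictive control," arXiv:2606.23079.

## Appendix A. Upper Bound in Theorem 3

Assume $\sup_jZ_j<\infty$, and set $c_k\equiv0$ for $k>T$. Then for all $(x,u)$ and $k\le r\le k+N-1$,
$$V_{k,r}(x,w)\le Lc_k(x,u)+E(k,r].\tag{6}$$
Let $r_i=t_i+N-1$. Let $a^i_k$ now denote the cost of the $i$th plan at time $k\in[t_i,r_i]$. Define
$$D^i_k=\sum_{h=k}^{r_i}a^i_h-E(k,r_i],\qquad\delta_i=D^{i+1}_{t_{i+1}}-D^i_{t_{i+1}}.$$
The executed part of plan $i$ costs $D^i_{t_i}-D^i_{t_{i+1}}+E(t_i,t_{i+1}]$. All these terms vanish once $t_i>T$, and $D^1_1\le L\sigma(x_1)=0$. Summing over $i$,
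$$J\le E+\sum_i\delta_i.\tag{7}$$

We use two comparisons, as in [2]–[4]. First, every tail of plan $i$ is optimal. Second, plan $i+1$ costs no more than following plan $i$ up to time $k$ and continuing optimally. With (6), these give
$$a^i_k\ge\beta D^i_k\quad(t_i\le k<t_{i+1}),\qquad a^i_k\ge\beta(D^i_k+\delta_i)\quad(t_{i+1}\le k\le r_i).$$
We also have $D^i_{k+1}=D^i_k-a^i_k+e_{k+1}$ for $k<r_i$, and $D^i_{r_i}=a^i_{r_i}$.

On the first range of $k$, $D^i_{k+1}\le qD^i_k+e_{k+1}$. Hence
$$D^i_{t_{i+1}}\le q^{m_i}D^i_{t_i}+\sum_{t_i<k\le t_{i+1}}q^{\,t_{i+1}-k}e_k.\tag{8}$$
On the second range, $D^i_k+\delta_i$ obeys the same recursive inequality. At $k=r_i$ we get $\delta_i\le q(D^i_{r_i}+\delta_i)$. Hence
$$\delta_i\le X_i:=q^{M_i}D^{i+1}_{t_{i+1}}+\sum_{t_{i+1}<k\le r_i}q^{\,r_i+1-k}e_k.\tag{9}$$

Define the potential
$$\Pi_i=q^ND^i_{t_i}+\sum_{t_i<k\le r_i}q^{\,r_i+1-k}e_k.$$
By (8) and (9), $X_i\le\Pi_i+q^{M_i}\delta_i\le\Pi_i+q^{M_i}X_i$. Thus $(1-q^{M_i})X_i\le\Pi_i$. The definitions also give
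$$\Pi_{i+1}\le q^{m_i}X_i+qE(r_i,r_{i+1}].$$
Combining these with (2),
$$\begin{aligned}\delta_i+Z_{i+1}\Pi_{i+1}&\le(1+q^{m_i}Z_{i+1})X_i+qZ_{i+1}E(r_i,r_{i+1}]\\&\le Z_i\Pi_i+qZ_{i+1}E(r_i,r_{i+1}].\end{aligned}$$
Now $\Pi_1\le qE(1,r_1]$, and $\Pi_i=0$ for large $i$. Telescoping gives $\sum_i\delta_i\le qE\sup_jZ_j$, and (7) completes the proof. ∎

## Appendix B. From Path Problems to Linear Systems

Both lower bounds are built on finite graphs. A *path problem* consists of:

- a finite set $\mathcal V$ with values $s(v)\ge0$, and a start node $o$ with $s(o)=0$;
- finite tolls $\ell_t(v,v')\ge0$ and signals $\omega_t\in\{0,1\}$ for $t\in[1,T]$, with $\ell_T=0$ and $\omega_T=0$.

A path $v_t,\dots,v_r$ costs $\sum_{k=t}^rs(v_k)+\sum_{k=t}^{r-1}\ell_k(v_k,v_{k+1})$. The problem is *$n$-admissible*, where $n=\infty$ is allowed, if there is $\eta\in(0,1)$ with the following property. From every node $v$, on every window with $r-t\le n$, some path costs at most
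$$Ls(v)+\eta\sum_{k=t}^{r-1}\omega_k.\tag{10}$$

**Lemma 1.** *An $n$-admissible path problem has a scalar realization with $\mathcal W=\mathbb R$, and a convex realization with $\mathcal W$ a segment. Each has dynamics $x_{t+1}=u_t+w_t$, actual disturbances with $\|w_t\|=\omega_t$, and $\sigma(x_1)=0$. Each satisfies $c_t\ge\sigma$, and satisfies (1) for $r-t\le n$ with $\bar\alpha=L$ and $\bar\gamma=1$. Every node is represented by a state, $x_1$ represents $o$, and the following hold.*

*(i) Every trajectory can be rounded to a random path whose expected cost is no larger. The node $v_{t+1}$ depends only on $x_1,\dots,x_{t+1}$, on $\ell_1,\dots,\ell_t$, and on independent randomness. A representing state is rounded to its node.*

*(ii) Suppose all cheapest paths from $v$ on $[t,r]$ agree up to time $t'$. Then every plan on $[t,r]$ from the state representing $v$ visits the corresponding states up to time $t'$.*

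*(iii) Given a common upper bound on path costs, $\sigma$ does not depend on the tolls, and $c_t$ depends on them only through $\ell_t$.*

*Proof.* Let $\Lambda$ exceed the cost of every path. Choose $\epsilon\in(0,1/4)$ with $(1-2\epsilon)^2\ge\eta$.

Suppose some times in $[t,r-1]$ are declared *breaks*. Jump to $o$ at each break, and use (10) between breaks. This gives a *broken path* from $v$. Its cost, not counting the tolls at the breaks, is at most
$$Ls(v)+\eta\sum_{k\in[t,r-1]\text{ not a break}}\omega_k.\tag{11}$$

**Scalar realization.** Represent the nodes by reals $z_v$ at mutual distance at least $\sqrt\Lambda+2$. Let $\chi$ be continuous with $0\le\chi\le1$, $\chi(x)=1$ for $|x|\le\epsilon$, and $\chi(x)=0$ for $|x|\ge2\epsilon$. Put
$$\sigma(x)=\min\Big\{\Lambda,\ \min_v\big(s(v)+\Lambda|x-z_v|/\epsilon\big)\Big\},$$
$$c_t(x,u)=\sigma(x)+\sum_{v,v'}\ell_t(v,v')\,\chi(x-z_v)\,\chi(u+\omega_t-z_{v'}).$$
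The actual disturbance is $w_t=\omega_t$. A window cost is continuous, and it is constant in each input outside a compact interval. So its minimum is attained.

To prove (1), take any $x$ and any real disturbances $w_k$. Let $z_v$ be a representing state nearest to $x$, so that $s(v)\le\sigma(x)$. Declare $k$ a break if $|w_k-\omega_k|\ge2\epsilon$. Follow the broken path from $v$ with inputs $u_k=z_{v_{k+1}}-w_k$.

- Away from breaks, the toll term is at most $\ell_k(v_k,v_{k+1})$, and $\eta\omega_k\le w_k^2$.
- At a break, the toll term vanishes unless $z_o+\omega_k-w_k$ is within $2\epsilon$ of some $z_{v'}$ with $v'\neq o$. In that case $w_k^2\ge\Lambda$, so the term is at most $w_k^2$.
- At time $r$, a large input makes the toll term vanish.

With (11), this proves (1).

Now round each state to a nearest node. If some state is farther than $\epsilon$ from every $z_v$, the trajectory costs at least $\Lambda$, which exceeds the cost of any path. Otherwise it pays every toll of the rounded path, and $\sigma(x_k)\ge s(v_k)$, with equality only if $x_k=z_{v_k}$. This proves (i). Every path can also be traced at exactly its cost, which gives (ii).

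**Convex realization.** Let $\Delta$ be the probability simplex in $\mathbb R^{\mathcal V}$. States and inputs are $x=(y,z)$ and $u=(y',z')$ in $\mathbb R^{\mathcal V}\times\mathbb R$. Node $v$ is represented by the corresponding vertex of $\Delta$, with $z=0$. Take $\mathcal W=\{(0,\zeta):0\le\zeta\le1\}$. The actual disturbance is $w_t=(0,\omega_t)$.

For $\mu,\mu'\in\Delta$, let $W_t(\mu,\mu')$ be the least expected toll $\ell_t$ over couplings of $\mu$ and $\mu'$. This function is convex, piecewise linear, bounded by $\Lambda$, and $\Lambda$-Lipschitz in the $\ell_1$ norm. Extend it to all $y,y'$ by
$$W_t(y,y')=\min_{\mu,\mu'\in\Delta}\big\{W_t(\mu,\mu')+\Lambda\|y-\mu\|_1+\Lambda\|y'-\mu'\|_1\big\}.$$
The extension is again convex, piecewise linear and $\Lambda$-Lipschitz. With $\Gamma=3\Lambda/\epsilon+\Lambda/K$, put
$$\sigma(x)=\min_{\mu\in\Delta}\big\{\langle s,\mu\rangle+\Gamma\|y-\mu\|_1\big\}+\Gamma|z|,$$
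$$c_t(x,u)=\sigma(x)+\big(W_t(y,y')-R_t(u)\big)_+,\qquad R_t(u)=\frac\Lambda\epsilon\Big(\sum_vy'_v-1+\omega_t(z'+1)\Big).$$
Both $\sigma$ and $c_t$ are nonnegative, convex and piecewise linear, so minima are attained. Fix a minimizer $\mu(x)$ in the definition of $\sigma$, and let $d(x)=\|y-\mu(x)\|_1+|z|$. Then $\sigma(x)=\langle s,\mu(x)\rangle+\Gamma d(x)$, and $\mu(x)=y$ whenever $y\in\Delta$.

To prove (1), take any $x$ and any disturbances $(0,\zeta_k)$. Declare $k$ a break if $\omega_k=1$ and $\zeta_k\le1-\epsilon$. Draw $v$ from $\mu(x)$ and take its broken path. At each time $k<r$, let $y'$ be the law of $v_{k+1}$ and let $z'=-\zeta_k$.

- Away from breaks, $R_k\ge0$ and $\eta\omega_k\le\zeta_k^2$.
- At a break, $R_k\ge\Lambda$, which cancels the toll.
- At the first step, using $y$ in place of $\mu(x)$ adds at most $\Lambda d(x)$ to the toll term.
- At time $r$, taking $y'$ to be a large multiple of a vertex makes the toll term vanish.

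By (11), the total cost is at most $L\langle s,\mu(x)\rangle+(\Gamma+\Lambda)d(x)+\sum_{k=t}^{r-1}\zeta_k^2$. Since $\Lambda\le K\Gamma$, this proves (1).

Under the actual disturbances, $R_k(u_k)\le(\Lambda/\epsilon)d(x_{k+1})$. Writing $\mu_k=\mu(x_k)$, we get for $k<r$
$$c_k\ge\langle s,\mu_k\rangle+W_k(\mu_k,\mu_{k+1})+(\Gamma-\Lambda)d(x_k)-(\Lambda+\Lambda/\epsilon)d(x_{k+1}).$$
Also $c_r\ge\sigma(x_r)$, and $\Gamma>2\Lambda+\Lambda/\epsilon$. So the cost on $[t,r]$ is at least
$$\sum_{k=t}^r\langle s,\mu_k\rangle+\sum_{k=t}^{r-1}W_k(\mu_k,\mu_{k+1}),$$
with strict inequality if some $d(x_k)>0$. This expression is the expected cost of the Markov chain formed from the optimal couplings, which proves (i).

Every path can be traced at exactly its cost. Hence along a plan from a representing state, $d=0$ throughout and the chain is almost surely a cheapest path. This proves (ii).

In both realizations, (iii) is immediate from the formulas. ∎

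Below, a move is *free* if its toll is zero. Every move that we do not list is *prohibited*: it carries a fixed toll larger than the cost of any path made of listed moves.

## Appendix C. Lower Bound in Theorem 3

We place a single disturbance at the end of plan $j$. From then on, each plan is offered a lane that pushes the outstanding cost just past its window, at the price of adding to that cost.

Fix $I>j$, $\eta\in(0,1)$ and $\hat\beta\in(\beta,1)$, and put $\hat q=1-\hat\beta$. Let $r_i=t_i+N-1$, $T=r_I$ and $\omega_t=\mathbf 1\{t=r_j-1\}$. For $i\in[j,I]$ define
$$\delta_i=\frac{\hat q^{\,1+t_i-t_j}}{\prod_{l=j}^i(1-\hat q^{M_l})},\qquad S_i=1+\sum_{l=j}^i\delta_l,\qquad S_{j-1}=1,$$
$$b_{i,k}=\hat q^{\,k-r_j}\mathbf 1\{k\ge r_j\}+\sum_{l=j}^i\delta_l\,\hat q^{\,k-t_{l+1}}\mathbf 1\{k\ge t_{l+1}\}.$$
Summing geometric series gives
$$\hat\beta\sum_{h<k}b_{i,h}+b_{i,k}=\mathbf 1\{k\ge r_j\}+\sum_{l=j}^i\delta_l\mathbf 1\{k\ge t_{l+1}\}.\tag{12}$$
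Moreover,
$$b_{i,r_i+1}=\delta_i.\tag{13}$$
Indeed, $b_{j,r_j+1}=\hat q+\hat q^{M_j}\delta_j=\delta_j$. Inductively, $b_{i,r_i+1}=\hat q^{m_{i-1}}\delta_{i-1}+\hat q^{M_i}\delta_i=\delta_i$.

*The path problem.* Besides $o$, there is a lane for each $i\in[j,I]$. It has nodes $(i,k)$ for $t_i<k\le r_i$, with values $s(i,k)=\eta^2\hat\beta\,b_{i,k}$. The moves are:

- a free move $(i,k)\to(i,k+1)$ at time $k<r_i$;
- a free move into $(i,t_i+1)$ at time $t_i$, from $(i-1,t_i)$ if $i>j$ and from $o$ if $i=j$;
- an *exit* $v\to o$ from every node, including $o$, at every time $t<T$, with toll $Ks(v)+\eta\omega_t$.

Exiting at once and staying at $o$ shows that the problem is $\infty$-admissible.

The *route* to $(i,k)$ stays at $o$ until time $t_j$ and then uses the lanes. Its node at time $h\le k$ has value $\eta^2\hat\beta b_{i,h}$, because $b_{l,h}=b_{i,h}$ when $l\le i$ and $h\le t_{l+1}$. By (12) at $k=r_i+1$ and (13), the route to $(i,r_i)$ costs $\eta^2S_{i-1}$.

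*Cheapest paths do not exit.* Consider a path of listed moves on $[1,r_i]$ that agrees with this route up to time $t_i$. Suppose its first exit from then on is at time $k\in[t_i,r_i-1]$.

If this exit is from $o$, then $i=j$ and the path costs $\eta>\eta^2S_{j-1}$.

Otherwise it is from a node $(i',k)$ with $i'\ge i-1$, and the path stays at $o$ afterwards. Its cost is
$$\eta^2\Big(\hat\beta\sum_{h<k}b_{i',h}+\frac{\hat\beta}{\beta}\,b_{i',k}\Big)+\eta\mathbf 1\{k<r_j\}.$$
By (12), this is at least $\eta^2S_{i-1}$. The inequality is strict. If $k<r_j$, this is because $\eta>\eta^2$. If $k\ge r_j$, it is because $b_{i',k}>0$ and $\hat\beta>\beta$.

Hence the cheapest continuations on $[t_i,r_i]$ never exit. Lane $i-1$ ends before time $r_i$, so they all enter lane $i$ at time $t_i$. They remain on it up to time $t_{i+1}$, since it has no earlier branch.

*The closed loop.* Before time $t_j$, the only listed move from $o$ is to stay there. By Lemma 1(ii) and induction over the plans, the RHC follows the route to $(I,r_I)$ up to time $t_I$. No continuation is cheaper than that route, so Lemma 1(i) gives $J\ge\eta^2S_{I-1}$.

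The disturbance energy is $1$. Let $\eta\uparrow1$ and $\hat\beta\downarrow\beta$, and then let $I\to\infty$. The relative gain is therefore at least $1+qZ_j$, for every $j$ and for both realizations. ∎

## Appendix D. Lower Bounds in Theorem 2

Let $n=N-1$ in case (a) and $n=N$ in case (b). Fix any $g>0$ with $(n-K)g<n$. It suffices to show that every policy has relative gain at least $g$. Indeed, the supremum of such $g$ is $n/(n-K)$ if $n>K$, and is infinite otherwise.

Choose $\eta\in(0,1)$ and an integer $H\ge1$ with
$$(n-K)_+\,g+n^2g/H\le\eta n,$$
and put $g_k=g\min(1,k/H)$. For $k\ge0$ and $h\in[0,n]$,
$$\sum_{i=1}^hg_{k+i}\le h\,(g_k+ng/H)\le Kg_k+\eta h.\tag{14}$$
The second inequality holds at $h=0$ and at $h=n$, and both sides are affine in $h$.

*The path problem.* Fix $T>H$, an integer $Q$, and *keys* $\kappa_t\in[1,Q]$. Let $\omega_t=1$ for $t<T$. There is a node $f$ of value $0$. The other nodes are $(k;a_1,\dots,a_N)$ with $k\in[0,H]$ and $a_i\in[0,Q]$, and such a node has value $g_k$. The start is $o=(0;0,\dots,0)$. The free moves at time $t<T$ are:

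- $(k;a_1,\dots,a_N)\to(\min(k+1,H);a_2,\dots,a_N,a)$, for any $a\in[1,Q]$;
- $(k;a_1,\dots,a_N)\to f$, if $a_1=\kappa_t$;
- $f\to f$.

Give the prohibited moves a toll larger than $gT$ that does not depend on the keys.

By (14), the problem is $n$-admissible. If $n=N$, it is even $\infty$-admissible. To see this, take a window with $r-t>N$ and append $\kappa_{t+N}$ at time $t$. This symbol is in front at time $t+N$, so the path can then move to $f$. By (14), its total cost from level $k$ is at most $Lg_k+\eta N$.

*No policy can guess the keys.* Draw the keys independently and uniformly. Run any policy on either realization, and round its trajectory by Lemma 1(i). By Lemma 1(iii), the function $\sigma$ and the costs up to time $t+N-1$ reveal nothing about $\kappa_{t+N}$. Hence $v_{t+1}$ is independent of $\kappa_{t+N}$, and its last symbol equals that key with probability at most $1/Q$.

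With probability at least $1-T/Q$, no such match ever occurs. The path then either makes a prohibited move or never reaches $f$. In both cases it costs at least $g(T-H)$. So for some fixed key sequence,
$$\mathbb EJ\ge(1-T/Q)\,g\,(T-H).$$
The disturbance energy is $T-1$. Letting $Q\to\infty$ and then $T\to\infty$ shows that the relative gain is at least $g$. ∎
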